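# The Price of a Small Condition Number: Can Any Architecture Do Better than GLU?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gated Linear Units (GLU) have been credited with lowering the condition number of the neural tangent kernel (NTK) by a factor of order $d$, the input dimension, at no visible cost in generalization. We determine how far such a gain can be pushed. For every kernel, every data distribution and every learning rule that stays in the span of the training gradients, we prove

$$(\kappa+1)\sqrt{\text{test loss}}+(\kappa-1)\sqrt{\text{training loss}}\ \ge\ 2\sqrt{\text{initial loss}},$$

where $\kappa$ bounds the condition number at twice the sample size. Every point of this frontier is attained. On linear targets in high dimension, sigmoid GLU reaches the frontier asymptotically, ReGLU comes within a factor $\pi/2$, and ReLU misses it by a factor $2d/\pi$. Hence no architecture gains more than order $d$ in the kernel regime while keeping the accuracy of ReLU. The same obstruction applies to early stopping and to features learned by regularized loss minimization. For gradient flow on arbitrary nonlinear models, good conditioning obstructs learning up to a sharp threshold, $\kappa=3+2\sqrt2$.

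## 1. Introduction

Multiplicative gates are now a standard part of the feed-forward blocks of language models (Dauphin et al., 2017; Shazeer, 2020). A gated block multiplies an ordinary hidden layer by a linear one:

$$\mathrm{GLU}_\phi(x)=(Px)\odot\phi(Wx).$$

Lyu et al. (2026) explain its success through the NTK. On $n$ Gaussian inputs in dimension $d$, they find that the gate lowers the condition number from order $n$ to order $n/d$.[^1] In their experiments, the generalization gap at a given training loss barely changes.

[^1]: These are the orders derived in their appendix, and Thm. 3.2 confirms them. Their informal main theorem displays both smaller by a factor $d$, with the same ratio.

It is tempting to repeat the trick. Further gates do lower the condition number, and enough of them bring it arbitrarily close to 1. A meaningful limit must therefore involve both terms of the decomposition

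$$\mathcal L_{\mathcal D}(f)=\underbrace{\mathcal L_S(f)}_{\text{training loss}}+\underbrace{\mathcal L_{\mathcal D}(f)-\mathcal L_S(f)}_{\text{generalization gap}}.$$

We ask: *(1) how well conditioned can a model be if it must reach a given accuracy?* And *(2) how close is GLU to this limit?*

Our answers are that **(1) relative loss $\varepsilon$ requires a condition number of order $\varepsilon^{-1/2}$, whatever the kernel, the distribution and the target; (2) a single gate already attains this limit.**

**For a fixed kernel, we find the exact frontier** between condition number, training loss and test loss (Sec. 3). The proof trains on two independent samples. If both runs succeed, the difference of their coefficient vectors is nearly a null vector of the joint NTK matrix. We then follow the loss during training, with a frozen or a moving kernel (Sec. 4), and bound the generalization gap of learned features from below (Sec. 5).

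A tension between conditioning and accuracy has been noticed before. Schaback (1995) proved one for the *worst* target in the unit ball of the kernel's function space. Xiao et al. (2020) exhibited one in the large-depth limit of particular networks. Our bound holds for *each* target, including the one that suits the kernel best, and its constants are optimal at every sample size. App. A discusses earlier work further.

We make three contributions:

- We prove a sharp, distribution-free lower bound on the NTK condition number in terms of the training and test losses.
- We locate networks with any number of gates relative to this bound. An odd number is optimal up to a constant, and an even number is off by order $d$.
- We extend the bound to early stopping and to learned features, and find the exact threshold at which it fails for general nonlinear models.

## 2. Preliminary

### 2.1 Losses and Learning Rules

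Let $S=\{(x_i,y_i)\}_{i=1}^n$ be i.i.d. from $\mathcal D$, with label vector $Y$. We use the squared loss:

$$\mathcal L_S(f)=\frac1n\sum_i(y_i-f(x_i))^2,\qquad \mathcal L_{\mathcal D}(f)=\mathbb E(y-f(x))^2 .$$

The output at initialization is subtracted from the network, so the initial loss is $\mathcal L_0=\mathbb Ey^2<\infty$. For the lower bounds this is no restriction, since the initial output can be absorbed into $y$.

To allow for rare bad samples, let $\mathcal L_0^\delta$ be the integral of the quantile function of $y^2$ over $[0,1-\delta]$, and zero if $\delta\ge1$. Then

$$\mathbb E[y^2\mathbf 1_{\mathcal G}]\ \ge\ \mathcal L_0^\delta\ \ge\ \mathcal L_0-\sqrt{\delta\,\mathbb Ey^4}\qquad\text{whenever }\mathbb P(\mathcal G)\ge1-\delta. \tag{1}$$

In particular $\mathcal L_0^0=\mathcal L_0$, and $\mathcal L_0^\delta=1-\delta$ for labels $\pm1$.

### 2.2 Neural Tangent Kernel (NTK)

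The NTK of a model $z_\theta$ is $K(x,x')=\langle\nabla_\theta z(x),\nabla_\theta z(x')\rangle$ (Jacot et al., 2018). In our lower bounds, $K$ may be any positive semidefinite kernel fixed before the data are drawn. We write $K_N$ for its matrix on $N$ i.i.d. inputs and $\kappa_N=\lambda_{\max}(K_N)/\lambda_{\min}(K_N)$, with $\kappa_N=\infty$ if $K_N$ is singular.

A *span rule* is any measurable, possibly randomized, map $S\mapsto\alpha\in\mathbb R^n$, with predictor

$$f_S=\sum_{i=1}^n\alpha_iK(\cdot,x_i).$$

On a linearized network of any width, this covers gradient descent, SGD, momentum and conjugate gradients, with any step sizes and stopping time. The rule may even know $\mathcal D$. The *interpolant* $\hat f$ has $\alpha=K_n^{-1}Y$ and is the limit of gradient descent.

### 2.3 Networks with Several Gates

A two-layer network with $j\ge0$ gates is

$$z(x)=V\big[(P_1x)\odot\cdots\odot(P_jx)\odot\phi(Wx)\big].$$

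The cases $j=0$ and $j=1$ are the two models of Lyu et al. As in their work, the width is $m$ and the initial weights are independent centered Gaussians. The variance is $1/d$ in $W$ and $P_l$, and $1/m$ in $V$.

Let $\phi$ be Lipschitz, with orthonormal Hermite coefficients $\hat\phi_r$. Gradients with respect to hidden weights carry a factor $V_k$, so only the output layer survives in $K/m$ as $m\to\infty$. For $\|x\|=\|x'\|=\sqrt d$, the limit is

$$h_j(\rho)=\rho^j\sum_{r\ge0}\hat\phi_r^2\rho^r,\qquad \rho=x^\top x'/d. \tag{2}$$

## 3. Conditioning in the Kernel Regime: One Gate Reaches the Limit

We first prove the lower bound and then compare gated networks with it.

### 3.1 A Small Condition Number Forces a Large Loss

**Theorem 3.1.** *Let $K$ and $\mathcal D$ be arbitrary, let $1\le\kappa<\infty$, and suppose $\mathbb P(\kappa_{2n}\le\kappa)\ge1-\delta$.*

*1) Every span rule satisfies*

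$$(\kappa+1)\sqrt{\mathbb E\mathcal L_{\mathcal D}(f_S)}+(\kappa-1)\sqrt{\mathbb E\mathcal L_S(f_S)}\ \ge\ 2\sqrt{\mathcal L_0^\delta}.$$

*2) If $\mathcal L_{\mathcal D}(f_S)\le\varepsilon_{\mathcal D}$ and $\mathcal L_S(f_S)\le\varepsilon_S$ hold together with probability at least $1-\delta'$, then*

$$(\kappa+1)\sqrt{\varepsilon_{\mathcal D}}+(\kappa-1)\sqrt{\varepsilon_S}\ \ge\ 2\sqrt{\mathcal L_0^{\delta+2\delta'}}.$$

*3) Conversely, take any $n$, any $\kappa>1$ and any pair with $(\kappa+1)\sqrt{\varepsilon_{\mathcal D}}+(\kappa-1)\sqrt{\varepsilon_S}=2$. There are a kernel, a distribution with $\mathcal L_0=1$ and a span rule such that, almost surely, $\kappa_{2n}=\kappa$ and the two losses equal $\varepsilon_{\mathcal D}$ and $\varepsilon_S$.*

Thus, when $\delta=0$, bringing both losses below $\varepsilon\mathcal L_0$ requires $\kappa\ge\varepsilon^{-1/2}$. For the interpolant, Sec. 5 gives a version with $n+1$ points in place of $2n$.

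### 3.2 Proof of Theorem 3.1

**1) Training twice.** Run the rule independently on independent samples $S$ and $S'$, and stack the coefficients as $a=(\alpha,\alpha')$. Write the kernel matrix on all $2n$ points, and its sign-flipped copy, as

$$K_{2n}=\begin{pmatrix}A&B\\B^\top&A'\end{pmatrix},\qquad K^-=\begin{pmatrix}A&-B\\-B^\top&A'\end{pmatrix}.$$

They are conjugate by $\mathrm{diag}(I,-I)$, so they have the same extreme eigenvalues $\lambda\le\Lambda$.

Let $\mathbf y$ stack all labels. Each point has one residual under the model trained on it, and one under the other model:

$$e=\mathbf y-(A\alpha,\ A'\alpha'),\qquad r=\mathbf y-(B\alpha',\ B^\top\alpha).$$

Consequently,

$$r-e=K^-a,\qquad \mathbf y-r=\tfrac12(K_{2n}-K^-)\,a. \tag{3}$$

**2) Using the spectrum.** Work on the event $\mathcal G=\{\kappa_{2n}\le\kappa\}$. Both matrices lie between $\lambda I$ and $\Lambda I$, so their difference has norm at most $\Lambda-\lambda\le(\kappa-1)\lambda$. By (3),

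$$\|\mathbf y\|-\|r\|\le\|\mathbf y-r\|\le\frac{\kappa-1}{2}\,\lambda\|a\|,\qquad \lambda\|a\|\le\|r-e\|. \tag{4}$$

Since $\|r-e\|\le\|r\|+\|e\|$, we obtain

$$2\|\mathbf y\|\le(\kappa+1)\|r\|+(\kappa-1)\|e\|. \tag{5}$$

**3) Averaging.** Multiply (5) by $\mathbf 1_{\mathcal G}$ and apply Minkowski's inequality in $L^2(\mathbb P)$. We have $\mathbb E\|e\|^2=2n\,\mathbb E\mathcal L_S(f_S)$. Independence of the two runs gives $\mathbb E\|r\|^2=2n\,\mathbb E\mathcal L_{\mathcal D}(f_S)$. By (1), $\mathbb E[\mathbf 1_{\mathcal G}\|\mathbf y\|^2]\ge2n\mathcal L_0^\delta$. This proves part 1.

For part 2, intersect $\mathcal G$ with the success events of the two runs. The intersection $\mathcal G'$ has probability at least $1-\delta-2\delta'$, and $\|e\|^2\le2n\varepsilon_S$ on it. Each run and its success event are independent of the other sample, so $\mathbb E[\mathbf 1_{\mathcal G'}\|r\|^2]\le2n\varepsilon_{\mathcal D}$. We conclude as before.

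**4) Attaining equality.** Let $x$ be uniform on $[0,1]$, let $y=1$, and take

$$K(x,x')=\mathbf 1\{x=x'\}+c, \tag{6}$$

with $c=(\kappa-1)/(2n)$. Almost surely $K_{2n}=I+c\mathbf 1\mathbf 1^\top$, whose condition number is $\kappa$. The rule $\alpha=s\mathbf 1$ predicts $s(\kappa+1)/2$ at the training inputs and $s(\kappa-1)/2$ elsewhere. For $\frac2{\kappa+1}\le s\le\frac2{\kappa-1}$,

$$\sqrt{\mathcal L_S}=\frac{s(\kappa+1)}2-1,\qquad\sqrt{\mathcal L_{\mathcal D}}=1-\frac{s(\kappa-1)}2 .$$

These pairs fill the segment in part 3. ∎

### 3.3 GLU Attains the Bound

**Problem setup.** Let $x$ be uniform on the sphere of radius $\sqrt d$, and let $y=u^\top x$ with $\|u\|=1$, so that $\mathcal L_0=1$. Let $d\to\infty$ with $n=d^{\nu+o(1)}$ for a fixed non-integer $\nu>1$, and put $q=\lfloor\nu\rfloor$. We write $\simeq$ when a ratio tends to 1 in probability.

We assume that $\phi$ is not a polynomial and that $\hat\phi_0,\hat\phi_1\ne0$. This holds for ReLU, GELU, Swish and the sigmoid. With $\rho$ computed from two independent inputs, define

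$$\mu_0=\mathbb Eh_j(\rho),\qquad\mu_1=\mathbb E[\rho\,h_j(\rho)],\qquad\tau_j=\sum_{r\ge0:\ r+j>q}\hat\phi_r^2>0 .$$

We measure the distance to the frontier by

$$R=\kappa_n\sqrt{\mathcal L_{\mathcal D}(\hat f)/\mathcal L_0}.$$

For the kernels below $\kappa_{2n}+1\simeq2\kappa_n$, so $R\simeq1$ means asymptotic equality in Thm. 3.1(2).

**Theorem 3.2.** *Fix $j\ge0$ and consider the kernel (2).*

*1) For $N\in\{n,2n\}$,*

$$\kappa_N\simeq1+\frac{N\max\{\mu_0,\mu_1\}}{\tau_j},\qquad\mathcal L_{\mathcal D}(\hat f)^{-1/2}\simeq1+\frac{n\mu_1}{\tau_j}.$$

*2) If $\nu>\lfloor j/2\rfloor+1$, then $\kappa_n$ has order $n/d^{\lceil j/2\rceil}$, and*

$$R\simeq\begin{cases}\max\{1,\ \hat\phi_1^2/\hat\phi_0^2\},&j\text{ odd},\\[4pt] \dfrac{d}{j+1}\cdot\dfrac{\hat\phi_0^2}{\hat\phi_1^2},&j\text{ even}.\end{cases}$$

*3) Suppose $|\hat\phi_1|\le|\hat\phi_0|$. Give a fraction $p=p(d)\in[0,1]$ of the neurons one gate and the others $2q+1$ gates. Then $R\simeq1$, and by choice of $p$ the asymptotic value of $\kappa_n$ can be placed anywhere between 1 and its one-gate value.*

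The sigmoid has $\hat\phi_0=1/2$ and $0<\hat\phi_1<1/4$, so the original GLU has $R\simeq1$. ReLU and GELU both have $\hat\phi_1=1/2$, with $\hat\phi_0^2=1/(2\pi)$ and $1/(4\pi)$ respectively. Hence $R\simeq\pi/2$ for ReGLU and $R\simeq\pi$ for GEGLU.

*Table 1. ReLU activation with $j$ gates, for $\nu>2$. The two middle columns give orders of magnitude.*

| Gates | $\kappa_n$ | Test loss | $R$ |
|---|---|---|---|
| 0 (ReLU) | $n$ | $d^2/n^2$ | $2d/\pi$ |
| 1 (ReGLU) | $n/d$ | $d^2/n^2$ | $\pi/2$ |
| 2 | $n/d$ | $d^4/n^2$ | $2d/(3\pi)$ |
| 3 | $n/d^2$ | $d^4/n^2$ | $\pi/2$ |

The proof is in App. B, which also transfers the ReLU case to Gaussian inputs. Tab. 1 shows that a second factor $d$ in conditioning is available, at the price of a factor $d^2$ in test loss. No other design avoids this price.

**Corollary 3.3.** *On this task, let any sequence of kernels and span rules satisfy $\max\{\mathcal L_S,\mathcal L_{\mathcal D}\}\le\varepsilon(d)$ and $\kappa_{2n}\le\kappa(d)$ with probability tending to 1. Then*

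$$\kappa(d)\ge(1-o(1))\,\varepsilon(d)^{-1/2}.$$

*In particular, keeping both losses at the order $d^2/n^2$ reached by ReLU requires $\kappa(d)=\Omega(n/d)$, which ReGLU attains.*

*Proof.* Apply Thm. 3.1(2) and (1), using $\mathbb Ey^4\le3$. The orders for ReLU and ReGLU come from Thm. 3.2. ∎

### 3.4 An Intuitive View: Good Conditioning Forces Memorization

In (4), the vector $\mathbf y-r$ holds the predictions at unseen points. The vector $r-e$ records how much a prediction changes when its point belongs to the training set. So (4) reads

$$\|\text{what transfers}\|\ \le\ \frac{\kappa-1}{2}\,\|\text{what is memorized}\|.$$

A kernel can approach equality only if its largest eigenvalue serves the target. ReLU spends its largest eigenvalue on the constant function, and that eigenvalue is of order $d$ times the linear one. One gate removes this waste, and nothing further can be removed without losing accuracy.

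## 4. Training Dynamics: From Frozen to Moving Kernels

Thm. 3.1 allows a small test loss in exchange for a larger training loss. We show that early stopping cannot make this exchange, and then let the kernel evolve.

### 4.1 Early Stopping Does Not Help

Gradient descent in the kernel regime is $\alpha_{t+1}=\alpha_t+\eta_t(Y-K_n\alpha_t)$ with $\alpha_0=0$.

**Proposition 4.1.** *Under the assumption of Thm. 3.1, every span rule with $\alpha^\top(Y-K_n\alpha)\ge0$ satisfies*

$$\mathbb E\mathcal L_{\mathcal D}(f_S)\ \ge\ \Big(\frac2{\kappa+1}\Big)^2\mathcal L_0^\delta,$$

*and the constant is optimal. The condition holds for gradient descent with $0\le\eta_t\le1/\lambda_{\max}(K_n)$, for gradient flow, for ridge regression, and for conjugate gradients on $K_n\alpha=Y$ started at zero. The stopping time or ridge parameter may depend on both $S$ and $\mathcal D$.*

The bound is not an effect of label noise. If the gradient descent schedule depends only on the inputs, it also holds for the excess risk, with $y$ replaced by $\mathbb E[y\mid x]$ in $\mathcal L_0^\delta$.

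### 4.2 A Sharp Threshold for Nonlinear Models

Convergence proofs for nonlinear models often require the NTK to stay well conditioned along the training path (Liu et al., 2022). We determine what this property alone implies for unseen data.

**Theorem 4.2.** *1) Let $z_\theta$ be continuously differentiable in $\theta$ and trained by gradient flow on $\frac n2\mathcal L_S$. Let $S'$ be another set of $n$ labeled points. If the NTK matrix on $S\cup S'$ has condition number at most $\kappa$ throughout $[0,t]$, then*

$$\sqrt{\mathcal L_{S'}(0)}-\sqrt{\mathcal L_{S'}(t)}\ \le\ \frac{\kappa-1}{2\sqrt\kappa}\Big(\sqrt{\mathcal L_S(0)}-\sqrt{\mathcal L_S(t)}\Big).$$

*2) For every $n$, every $\kappa>1$ and every $\beta\in(0,1]$ with $\beta<\frac{\kappa-1}{2\sqrt\kappa}$, there are a smooth model and a distribution with the following property. Almost surely over independent samples $S,S'$, this condition number never exceeds $\kappa$, all losses start at 1, and*

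$$\mathcal L_S(t)\to0,\qquad\mathcal L_{S'}(t)=\mathcal L_{\mathcal D}(t)\to(1-\beta)^2 .$$

The factor in part 1 equals 1 at $\kappa=3+2\sqrt2$. **Below this threshold, every model retains a fixed fraction of its expected root test loss. Above it, some model learns perfectly.**

The two results of this section have a common geometric form. Let $\vartheta$ be the largest angle by which a positive definite matrix of condition number $\kappa$ can turn a vector (Gustafson, 1968). The fraction of the root test loss that gradient flow can remove is at most

$$\sin\vartheta=\frac{\kappa-1}{\kappa+1}\quad\text{for a frozen kernel},\qquad\tan\vartheta=\frac{\kappa-1}{2\sqrt\kappa}\quad\text{for a moving kernel}.$$

Both proofs are in App. C.

## 5. Generalization Gap Analysis

By Thm. 4.2(2), a bound for all $\kappa$ needs some assumption on how features are learned. It suffices that training minimizes a regularized loss.

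Consider $z(x)=\langle v,\Phi_w(x)\rangle$, where $w$ ranges over an arbitrary set. In a GLU network, $v$ can be either $V$ or $P$, and $w$ collects the other weights. Let $f_S$ be a global minimizer over $(w,v)$, assumed to exist and to be measurable, of

$$J_S(w,v)=\frac1\gamma\sum_{i\in S}(y_i-z(x_i))^2+\|v\|^2+\Omega(w).$$

The real-valued penalty $\Omega$ is arbitrary. We allow $\gamma\ge0$, where $\gamma=0$ means that interpolation is imposed as a constraint.

Let $T$ be a sample of size $n+1$. Let $w_0$ be learned on $T$, and let $w_i$ be learned on $T$ without its $i$-th point. Write $K^w$ for the Gram matrix of $\Phi_w$ on $T$. This is the contribution of $v$ to the NTK *after* training.

**Theorem 5.1.** *Fix $\lambda>0$ and $\kappa\ge1$. Let $\mathcal G$ be the event that $K^{w_0},\dots,K^{w_{n+1}}$ all have spectrum in $[\lambda,\kappa\lambda]$, and suppose $\mathbb P(\mathcal G)\ge1-\delta$. Put $\mathcal L_{\rm tr}=\mathbb E[\mathbf 1_{\mathcal G}\mathcal L_T(f_T)]$. Then, for $|S|=n$,*

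$$\sqrt{\mathbb E\mathcal L_{\mathcal D}(f_S)}-\sqrt{\mathcal L_{\rm tr}}\ \ge\ \frac{\sqrt{\mathcal L_0^\delta}-\sqrt{\mathcal L_{\rm tr}}}{\kappa}.$$

*For every $\kappa$ and $\gamma$, there are examples that approach equality as $n\to\infty$.*

In root-loss units, **the generalization gap is at least a $1/\kappa$ fraction of the progress made on the training set**, however far the features move. The proof is in App. D. For a fixed kernel it also gives

$$\mathbb P(\kappa_{n+1}\le\kappa)\ge1-\delta\quad\Longrightarrow\quad\mathbb E\mathcal L_{\mathcal D}(\hat f)\ge\mathcal L_0^\delta/\kappa^2. \tag{7}$$

## 6. Conclusion

We have determined the exact trade-off between NTK conditioning, training loss and test loss. On linear targets, the factor $d$ found by Lyu et al. is the largest gain that any kernel can offer at the accuracy of ReLU, and one gate collects it.

The results concern the squared loss and do not bound classification error. They constrain the condition number, which governs worst-case convergence, and particular labels may be fitted faster. Coordinate-wise methods such as Adam leave the span and are not covered by Thm. 3.1. The model in Thm. 4.2(2) is artificial, and it remains open whether gradient training of standard deep networks can escape the bound in the same way.

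## References

- Barzilai, D., Shamir, O. Generalization in kernel regression under realistic assumptions. ICML, 2024.
- Cheng, T. S., Lucchi, A., Kratsios, A., Belius, D. Characterizing overfitting in kernel ridgeless regression through the eigenspectrum. ICML, 2024.
- Dauphin, Y., Fan, A., Auli, M., Grangier, D. Language modeling with gated convolutional networks. ICML, 2017.
- Dubrule, O. Cross validation of kriging in a unique neighborhood. *Math. Geology*, 1983.
- Ghorbani, B., Mei, S., Misiakiewicz, T., Montanari, A. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.
- Gustafson, K. The angle of an operator and positive operator products. *Bull. AMS*, 1968.
- Horn, R., Johnson, C. *Matrix Analysis*, 2nd ed., 2012.
- Jacot, A., Gabriel, F., Hongler, C. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- Kübler, J., Buchholz, S., Schölkopf, B. The inductive bias of quantum kernels. NeurIPS, 2021.
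- Li, Y., Zhang, H., Lin, Q. Kernel interpolation generalizes poorly. arXiv:2303.15809, 2023.
- Liang, T., Rakhlin, A. Just interpolate: kernel "ridgeless" regression can generalize. *Ann. Statist.*, 2020.
- Litman, E., Guo, G. A theory of generalization in deep learning. arXiv:2605.01172, 2026.
- Liu, C., Zhu, L., Belkin, M. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. *Appl. Comput. Harmon. Anal.*, 2022.
- Lyu, X., Xu, Q., Yang, Z., Wen, P., Huang, Q. The devil is in the condition numbers: why is GLU better than non-GLU structure? ICML, 2026. arXiv:2605.20749.
- Misiakiewicz, T., Saeed, B. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. Preprint, 2024.
- Queiruga, A. Divine benevolence is an $x^2$: GLUs scale asymptotically faster than MLPs. arXiv:2602.14495, 2026.
- Rangamani, A., Rosasco, L., Poggio, T. For interpolating kernel machines, minimizing the norm of the ERM solution minimizes stability. arXiv:2006.15522, 2020.
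- Schaback, R. Error estimates and condition numbers for radial basis function interpolation. *Adv. Comput. Math.*, 1995.
- Schaback, R. Small errors imply large instabilities. arXiv:2203.04593, 2022.
- Shazeer, N. GLU variants improve Transformer. arXiv:2002.05202, 2020.
- Tropp, J. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- Vapnik, V., Chervonenkis, A. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.
- Xiao, L., Pennington, J., Schoenholz, S. Disentangling trainability and generalization in deep neural networks. ICML, 2020.
- Zhang, H., Lu, W., Lin, Q. The phase diagram of kernel interpolation in large dimensions. arXiv:2404.12597, 2024.

# Appendix

## A. Related Works

### A.1 Gated Linear Units

GLU is due to Dauphin et al. (2017), and its common variants to Shazeer (2020). Queiruga (2026) studies its advantage in approximation rates. Lyu et al. (2026) observed that a gate multiplies the NTK entrywise by the data Gram matrix, and derived the factor-$d$ gain. Formula (2) iterates their observation.

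### A.2 Conditioning and Generalization

The closest predecessor is Schaback's uncertainty relation (1995; 2022). It bounds the squared worst-case interpolation error over the kernel's unit ball from below by the smallest eigenvalue of an augmented kernel matrix. The bad target depends on the sample, so a well-conditioned kernel could still learn a given target perfectly. Thm. 3.1 excludes this.

Xiao et al. (2020) show that, in the chaotic phase, growing depth sends the NTK condition number to 1 and the mean predictor to zero. Kübler et al. (2021) show that ridge regression learns essentially nothing when the top Mercer eigenvalue is small enough relative to the sample size. These results describe the end of the frontier where no learning occurs.

Rangamani et al. (2020) give *upper* bounds on the risk that grow with the condition number. Cheng et al. (2024) estimate both quantities under assumptions on the design and the spectral decay. Li et al. (2023) prove lower bounds for interpolation that come from label noise. Our lower bounds need neither noise nor design assumptions. For moving kernels, Litman and Guo (2026) express test displacement through training displacement. Thm. 4.2 gives the optimal comparison in terms of the condition number.

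### A.3 Kernel Matrices and Classical Tools

High-degree components of a kernel are known to act as an implicit ridge (Liang and Rakhlin, 2020; Ghorbani et al., 2021; Barzilai and Shamir, 2024). Zhang et al. (2024) and Misiakiewicz and Saeed (2024) give sharp estimates of the resulting bias. Lem. B.1 belongs to this line of work, and we claim no novelty for its method. We prove it because we need relative errors for kernels that vary with $d$.

The second sample in Sec. 3.2 is the device of Vapnik and Chervonenkis (1971). The bound on the off-diagonal block is a relative of Wielandt's inequality, and App. C uses Kantorovich's inequality (Horn and Johnson, 2012). App. D starts from the classical leave-one-out identity (Dubrule, 1983), of which (7) is a direct consequence.

## B. Condition Number and Test Loss of Gated Networks

We first treat a general inner-product kernel in the setting of Sec. 3.3, and then insert the coefficients of $h_j$.

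### B.1 General Inner-Product Kernels

Let $B_\ell$ be the dimension of the space of spherical harmonics of degree $\ell$. It is nondecreasing in $\ell$, and $B_\ell\sim d^\ell/\ell!$ for fixed $\ell$. Let $Q_\ell$ be the Gegenbauer polynomial with $Q_\ell(1)=1$. For orthonormal harmonics $\psi_{\ell k}$, the addition formula reads

$$\sum_k\psi_{\ell k}(x)\psi_{\ell k}(x')=B_\ell Q_\ell(\rho).$$

It implies $\mathbb EQ_\ell(\rho)^2=1/B_\ell$. Put $W_\ell=(Q_\ell(x_i^\top x_k/d))_{i,k\le N}$. We use two published results.

**Fact 1** (Ghorbani et al., 2021, Prop. 3). Fix $\ell\ge1$. If $N\le d^\ell e^{-A_d\sqrt{\log d}}$ with $A_d\to\infty$, then $\mathbb E\|W_\ell-I\|\to0$.

**Fact 2** (matrix Chernoff; Tropp, 2012). If $\Psi\in\mathbb R^{N\times D}$ has i.i.d. rows with identity second-moment matrix and squared norm $D$, then for $0<t<1$,

$$\mathbb P(\|\Psi^\top\Psi/N-I\|>t)\le2De^{-t^2N/(3D)} .$$

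**Lemma B.1.** *For each $d$, let $h=\sum_\ell\mu_\ell B_\ell Q_\ell$ with $\mu_\ell\ge0$, $h(1)<\infty$ and $\tau:=\sum_{\ell>q}\mu_\ell B_\ell>0$. Then, for $N\in\{n,2n\}$,*

$$\kappa_N\simeq1+\frac{N\max_{\ell\le q}\mu_\ell}{\tau},\qquad\mathcal L_{\mathcal D}(\hat f)^{-1/2}\simeq1+\frac{n\mu_1}\tau .$$

*Proof.* Rescaling $h$ changes neither side, so assume $\tau=1$. Error terms for vectors and matrices refer to the Euclidean and operator norms.

**1) Splitting the matrix.** Let $\Psi\in\mathbb R^{N\times D}$ hold the harmonics of degree at most $q$ at the inputs, so $D=O(d^q)$. Let $M$ be the diagonal matrix of their eigenvalues $\mu_\ell$. Then

$$K_N=\Psi M\Psi^\top+H,\qquad H=\sum_{\ell>q}\mu_\ell B_\ell W_\ell .$$

For $\ell\ge2q+2$, the Frobenius norm gives $\mathbb E\|W_\ell-I\|\le N/\sqrt{B_{2q+2}}\to0$, uniformly in $\ell$. Fact 1 covers the finitely many other $\ell>q$. Since $H$ is a convex combination of these matrices, $H=I+\Delta_1$ with $\Delta_1=o_P(1)$. By Fact 2, $\Gamma:=\Psi^\top\Psi=N(I+\Delta_2)$ with $\Delta_2=o_P(1)$.

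**2) Extreme eigenvalues.** The matrix $\Psi M\Psi^\top$ is positive semidefinite, and it is singular because $D<N$ for large $d$. Its top eigenvalue is that of $M^{1/2}\Gamma M^{1/2}$, namely $(1+o_P(1))N\max_{\ell\le q}\mu_\ell$. Weyl's inequality now gives $\lambda_{\min}(K_N)\simeq1$ and the formula for $\kappa_N$.

**3) Coefficients of the interpolant.** Take $N=n$ and $\sigma=1/(1+n\mu_1)$. We have $Y=\Psi c$ for a unit vector $c$ supported in degree one. Let $\bar K=\Psi M\Psi^\top+I$. Then $\bar K\Psi=\Psi(M\Gamma+I)$, and

$$M\Gamma+I=(nM+I)\big(I+(nM+I)^{-1}nM\Delta_2\big).$$

The last factor is $I+o_P(1)$, since $\|(nM+I)^{-1}nM\|\le1$. Hence

$$\bar K^{-1}Y=\Psi(M\Gamma+I)^{-1}c=\sigma Y+o_P(\sigma\sqrt n).$$

Also $K_n^{-1}=(I-K_n^{-1}\Delta_1)\bar K^{-1}$ and $K_n^{-1}\Delta_1=o_P(1)$. Therefore

$$\alpha=K_n^{-1}Y=\sigma Y+o_P(\sigma\sqrt n).$$

**4) Test loss.** The harmonic coefficients of $\hat f$ in degrees at most $q$ are $\hat c=M\Psi^\top\alpha$. Interpolation gives $\Psi(c-\hat c)=H\alpha$. As $\|\Gamma^{-1}\Psi^\top\|=O_P(n^{-1/2})$,

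$$c-\hat c=\Gamma^{-1}\Psi^\top H\alpha=\sigma c+o_P(\sigma).$$

For $\ell>q$ we have $\mu_\ell\le1/B_{q+1}$. So the remaining part of $\hat f$ has squared $L^2$ norm

$$\sum_{\ell>q}\mu_\ell^2B_\ell\,\alpha^\top W_\ell\alpha\ \le\ \frac{\alpha^\top H\alpha}{B_{q+1}}=O_P\Big(\frac{\sigma^2n}{d^{q+1}}\Big)=o_P(\sigma^2).$$

Adding the two orthogonal parts gives $\mathcal L_{\mathcal D}(\hat f)\simeq\sigma^2$. ∎

### B.2 Proof of Theorem 3.2

**1) The high-degree mass.** The Gegenbauer recurrence is

$$\rho Q_\ell=\frac{\ell+d-2}{2\ell+d-2}Q_{\ell+1}+\frac{\ell}{2\ell+d-2}Q_{\ell-1}.$$

It shows that $\rho^k$ is a convex combination of $Q_0,\dots,Q_k$, in which the weight of $Q_k$ tends to 1 as $d\to\infty$. Thus $h_j$ has the form required by Lem. B.1. By dominated convergence, $\mu_\ell B_\ell\to\hat\phi_{\ell-j}^2$ for fixed $\ell$, where the limit is zero if $\ell<j$. Hence

$$\tau=h_j(1)-\sum_{\ell\le q}\mu_\ell B_\ell\to\tau_j .$$

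**2) The leading eigenvalues.** Since $Q_0=1$ and $Q_1=\rho$, the numbers $\mu_0,\mu_1$ agree with those of Sec. 3.3. Uniformly on $[-1,1]$,

$$h_j(\rho)=\hat\phi_0^2\rho^j+\hat\phi_1^2\rho^{j+1}+O(|\rho|^{j+2}).$$

Odd moments of $\rho$ vanish, $\mathbb E\rho^{2k}\sim(2k-1)!!\,d^{-k}$, and $\mathbb E|\rho|^k=O(d^{-k/2})$. Therefore

$$\begin{aligned}
j\text{ odd:}\quad&\mu_0\sim\hat\phi_1^2\,j!!\,d^{-(j+1)/2},&&\mu_1\sim\hat\phi_0^2\,j!!\,d^{-(j+1)/2};\\
j\text{ even:}\quad&\mu_0\sim\hat\phi_0^2\,(j-1)!!\,d^{-j/2},&&\mu_1\sim\hat\phi_1^2\,(j+1)!!\,d^{-j/2-1}.
\end{aligned}$$

By Parseval's identity, $\sum_\ell\mu_\ell^2B_\ell=\mathbb Eh_j(\rho)^2=O(d^{-j})$. So $\mu_\ell=O(d^{-j/2-1})=o(\mu_0)$, uniformly over $\ell\ge2$.

Lem. B.1 now gives part 1. Under the assumption of part 2 we have $n\mu_1\to\infty$. Hence $R\simeq\max\{\mu_0,\mu_1\}/\mu_1$, and the displayed asymptotics give the claim.

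**3) Mixed networks.** The kernel is $ph_1+(1-p)h_{2q+1}$. Its high-degree mass is $\tau(p)+o(1)$, where $\tau(p)=p\tau_1+(1-p)\tau_{2q+1}$ is bounded away from zero. Every eigenvalue of $h_{2q+1}$ is $O(d^{-q-1})=o(1/n)$. Since $|\hat\phi_1|\le|\hat\phi_0|$, Lem. B.1 gives

$$\kappa_n\simeq\frac{\kappa_{2n}+1}2\simeq\mathcal L_{\mathcal D}(\hat f)^{-1/2}\simeq1+\frac{p\,n\,\hat\phi_0^2}{d\,\tau(p)}.$$

The right side is continuous in $p$. It equals 1 at $p=0$ and the one-gate value at $p=1$. ∎

**Gaussian inputs.** Let $\phi$ be ReLU and $x\sim\mathcal N(0,I)$. Write $x=\varrho\bar x$ with $\varrho=\|x\|/\sqrt d$, which is independent of $\bar x$. By homogeneity, the kernel is the spherical one multiplied by $(\varrho\varrho')^{j+1}$. Since $\max_i|\varrho_i-1|\to0$ in probability, the asymptotics of $\kappa_N$ are unchanged. For the target $\varrho^j u^\top x$, which has the homogeneity of the network, the interpolant is $\varrho^{j+1}\hat f(\bar x)$. So $\mathcal L_{\mathcal D}/\mathcal L_0$ is unchanged as well.

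## C. Proofs of the Training Dynamics Results

### C.1 Proof of Prop. 4.1

Use the notation of Sec. 3.2. The hypothesis, applied to both runs, gives $a^\top e\ge0$. By (3),

$$\lambda\|a\|^2\le a^\top K^-a=a^\top(r-e)\le\|a\|\,\|r\|.$$

So $\lambda\|a\|\le\|r\|$, and (4) gives $2\|\mathbf y\|\le(\kappa+1)\|r\|$ on $\mathcal G$. Squaring and averaging proves the bound. The interpolant for the kernel (6) attains it.

It remains to check the listed rules. Write $e_t=Y-K_n\alpha_t$.

- For gradient descent, $e_t=\prod_{s<t}(I-\eta_sK_n)Y$. The factors commute and are positive semidefinite, so $\alpha_t^\top e_t=\sum_{s<t}\eta_se_s^\top e_t\ge0$.
- For gradient flow, $\alpha_t^\top e_t=\int_0^tY^\top \exp(-(s+t)K_n)Y\,ds\ge0$.
- For ridge regression with parameter $\gamma\ge0$, the residual is $\gamma\alpha$.
- For conjugate gradients, $e_t$ is orthogonal to the Krylov space that contains $\alpha_t$.

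These statements hold for each sample at all times, so any stopping rule is allowed.

Finally, suppose the schedule depends only on the inputs. Then $f_S$ is linear in $Y$, and its conditional mean given the inputs is the predictor trained on the labels $\mathbb E[y\mid x_i]$. Jensen's inequality gives the claim about the excess risk. ∎

### C.2 Proof of Theorem 4.2

**1) The inequality.** Let $e$ and $r$ be the residual vectors on $S$ and $S'$. Let $\Theta$ be the current NTK matrix on $S\cup S'$, with extreme eigenvalues $\lambda\le\Lambda$. Gradient flow gives $(\dot e,\dot r)=-\Theta(e,0)$. Once $e=0$ the flow is stationary, so assume $e\ne0$.

Put $\xi=(e,0)/\|e\|$ and $p=\xi^\top\Theta\xi$. From $(\Lambda I-\Theta)(\Theta-\lambda I)\succeq0$ and the AM–GM inequality we get Kantorovich's bound

$$\|\Theta\xi\|^2\le(\Lambda+\lambda)p-\Lambda\lambda\le\frac{(\Lambda+\lambda)^2}{4\Lambda\lambda}p^2\le\frac{(\kappa+1)^2}{4\kappa}p^2 .$$

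The $S$-block of $\Theta\xi$ has norm at least $p$. Hence

$$\|\dot r\|\le\|e\|\sqrt{\|\Theta\xi\|^2-p^2}\le\frac{\kappa-1}{2\sqrt\kappa}\,p\,\|e\|=-\frac{\kappa-1}{2\sqrt\kappa}\,\frac{d}{dt}\|e\|.$$

Integrate over $[0,t]$ and divide by $\sqrt n$.

**2) The model.** Set

$$a=\sqrt{\frac{\kappa-1}{\kappa+1}},\qquad b=a\sqrt\kappa,\qquad C_*=\frac a{1+a^2}.$$

Then $a<b$, $1+a^2+b^2=\kappa$, and $0<\beta<bC_*=\frac{\kappa-1}{2\sqrt\kappa}$. So for small $\epsilon>0$ there is a smooth function $g$ with $g(C)=aC$ for $C\le\epsilon$, with $0\le g'\le b$ everywhere, and with $g(C_*)=\beta$. Let $\chi(s)=1-3s^2+2s^3$ and

$$F(C,v)=aC+v+\big(g(C)-aC\big)\,\chi(av/C),$$

where the last term is zero for $C\le\epsilon$. The function $F$ is smooth. Since $\chi(0)=1$ and $\chi'(0)=\chi(1)=\chi'(1)=0$:

- on the line $C=av$, we have $F=(1+a^2)v$ and $\nabla F=(a,1)$;
- on the line $v=0$, we have $F=g(C)$ and $\nabla F=(g'(C),1)$.

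Let $x$ be uniform on $[0,1]$ and $y=1$. The model has one shared parameter $c$ and one private parameter $v_x$ for each input, with $(v_x)\in\ell^2([0,1])$. All parameters start at zero, and

$$z(x)=F(c/\sqrt n,\ v_x).$$

**3) The trajectory.** Almost surely the $2n$ inputs are distinct. With $C=c/\sqrt n$ and $e_i=1-z(x_i)$, the flow is

$$\dot C=\frac1n\sum_ie_i\,\partial_CF(C,v_{x_i}),\qquad\dot v_{x_i}=e_i\,\partial_vF(C,v_{x_i}),$$

and all other $v_x$ remain zero. Its unique solution is $v_{x_i}=v(t)$ and $C=av(t)$, where $\dot v=1-(1+a^2)v$.

Thus the training predictions tend to 1 and $C\to C_*$. Every other prediction equals $g(C)$ and tends to $\beta$. At all times the NTK matrix on $S\cup S'$ is $I+\zeta\zeta^\top$, where $\zeta$ has entries $a/\sqrt n$ on $S$ and $g'(C)/\sqrt n$ on $S'$. Its condition number is $1+a^2+g'(C)^2\le\kappa$. ∎

## D. Proof of the Generalization Gap Bound

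**1) Eliminating $v$.** Work on $\mathcal G$. Fix $w\in\{w_0,\dots,w_{n+1}\}$, let $A=K^w+\gamma I$, and let $Y$ now denote the labels of $T$. A subscript $-i$ removes the $i$-th point. The ridge formula, which also holds at $\gamma=0$, gives

$$\min_vJ_T(w,v)=\Omega(w)+Y^\top A^{-1}Y,\qquad\min_vJ_{T\setminus i}(w,v)=\Omega(w)+Y_{-i}^\top A_{-i,-i}^{-1}Y_{-i}.$$

Let $D_i(w)$ be the first quantity minus the second. Define

$$r_i(w)=y_i-A_{i,-i}A_{-i,-i}^{-1}Y_{-i},\qquad s_i(w)=1/(A^{-1})_{ii}\ \ge\ \lambda+\gamma .$$

Here $r_i(w)$ is the residual at $x_i$ when $v$ is fitted without that point. Block inversion gives

$$(A^{-1}Y)_i=\frac{r_i(w)}{s_i(w)},\qquad D_i(w)=\frac{r_i(w)^2}{s_i(w)}. \tag{8}$$

**2) Exchanging the features.** On $T$, the weights $w_0$ are at least as good as $w_i$. On $T\setminus i$, the reverse holds. Adding these two inequalities cancels $\Omega$ and yields $D_i(w_i)\ge D_i(w_0)$. With $\alpha=(K^{w_0}+\gamma I)^{-1}Y$, equation (8) then gives

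$$r_i(w_i)^2\ \ge\ s_i(w_i)\,s_i(w_0)\,\alpha_i^2\ \ge\ (\lambda+\gamma)^2\alpha_i^2. \tag{9}$$

**3) Averaging.** On $\mathcal G$ we have $r_i(w_i)=y_i-f_{T\setminus i}(x_i)$. The unconditional mean square of the right side is $\mathbb E\mathcal L_{\mathcal D}(f_S)$. Also on $\mathcal G$, the training residual of $f_T$ is $\gamma\alpha$, and $\|Y\|\le(\kappa\lambda+\gamma)\|\alpha\|$. Put $\omega^2=\mathbb E[\mathbf 1_{\mathcal G}\|\alpha\|^2]/(n+1)$. Then (9) and (1) give

$$\sqrt{\mathbb E\mathcal L_{\mathcal D}(f_S)}\ge(\lambda+\gamma)\omega,\qquad\sqrt{\mathcal L_{\rm tr}}=\gamma\omega,\qquad\sqrt{\mathcal L_0^\delta}\le(\kappa\lambda+\gamma)\omega .$$

So the left side in Thm. 5.1 is at least $\lambda\omega$, and the right side is at most $\lambda\omega$.

For a fixed kernel and $\gamma=0$, apply (9) with $\lambda=\lambda_{\min}(K_{n+1})$. This gives $\sum_ir_i^2\ge\|Y\|^2/\kappa_{n+1}^2$ for each sample, and averaging proves (7).

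**4) Sharpness.** Take the fixed kernel (6) with $c=(\kappa-1)/(n+1)$, so that $\lambda=1$ and $\delta=0$. Then

$$\sqrt{\mathcal L_{\rm tr}}=\frac\gamma{\kappa+\gamma},\qquad\sqrt{\mathcal L_{\mathcal D}(f_S)}=\frac{1+\gamma}{1+\gamma+nc}\ \longrightarrow\ \frac{1+\gamma}{\kappa+\gamma}.$$

Both sides of the inequality in Thm. 5.1 therefore tend to $1/(\kappa+\gamma)$. ∎
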